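# Limits to the Benefits of Downstream Competition in a Supply Chain with Strategic Inventories

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu et al. (2021) find that, when retailers can carry strategic inventories and demand is linear, a downstream Cournot duopoly benefits every party except the retailers. We determine how far this conclusion extends to demand curves with concave revenue, in pure-strategy equilibria of the two-period dynamic contract. Without storage, entry never hurts the manufacturer. With storage, he can earn more from one retailer than from $n\ge2$ retailers. The supremum of the ratio is exactly $(2n-1)/(2n-2)$, which is $3/2$ for a duopoly. For consumers and society there is no constant bound. We construct markets in which every duopoly equilibrium is worse than every monopoly equilibrium for the manufacturer, the retailers in total, and consumers. The welfare ratio is logarithmic in the spread of consumer valuations, which is the largest possible order. Finally, for each $N\ge 2$, we give a concave demand curve on which the manufacturer's best equilibrium profit falls strictly with each added retailer up to $N$.

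## 1. Introduction

### 1.1. Background

A manufacturer who sells at a linear wholesale price normally welcomes another retailer. Competition narrows the retail margin, so more is sold at any given wholesale price.

Storage adds a second effect. A retailer who buys ahead weakens the manufacturer's later position and obtains a lower price. She is willing to pay for this advantage, and the manufacturer can collect part of it through his early sales. When several retailers share a supplier, however, the lower price goes to all of them, whoever paid for the inventory. Competition also changes how much inventory is needed to move the price. This paper asks whether these forces can outweigh the narrower retail margin, and by how much.

### 1.2. Literature Review

Anand et al. (2008) introduce strategic inventory in a chain with one supplier and one buyer. Desai et al. (2010) study forward buying in competitive channels. Li et al. (2022) show that strategic inventory may hurt all firms when two separate chains compete.

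The closest work is Hu et al. (2021), who compare one retailer with two Cournot retailers under linear demand. They conclude that the duopoly benefits the manufacturer, consumers, the channel and society. They also report an opposite conclusion by Viswanathan (2016), obtained under an imposed equal-inventory assumption. We impose no such symmetry.

Adverse effects of entry are known in static chains. Tyagi (1999) gives demand conditions under which downstream entry lowers output. Leonardos and Melolidakis (2016) find numerically that entry can hurt a supplier when each entrant brings an exogenous capacity. Their complete-information game is close to our second period, with linear demand. Neither mechanism operates in our examples: entrants bring no stock, and without storage entry would weakly benefit both the manufacturer and consumers.

Berbeglia et al. (2015) prove a tight logarithmic gap between contingent and preannounced pricing of an indivisible storable good. Our first construction uses a long low-price tail in the spirit of their harmonic example. Their buyers do not compete in a resale market.

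We know of no earlier tight bound on the harm that retail competition can cause through strategic inventory. We give the exact bound for the manufacturer, comparing one retailer with $n$, and the exact order for social welfare, comparing one retailer with two.

Section 2 presents the model. Section 3 states and discusses the results, and Section 4 concludes. The longer proofs are in the appendices.

## 2. The Model

A manufacturer with zero production cost supplies $n$ identical retailers under the dynamic contract of Hu et al. (2021).

- In period 1, he posts $w_1\ge0$. The retailers simultaneously buy quantities for immediate sale, with total $Q_1$, and inventories $I_j\ge0$, with total $I$. A unit of inventory costs $c=w_1+h$, where $h>0$ is the holding cost.
- In period 2, inventories are observed and he posts $w_2\ge0$. The retailers simultaneously order more, and sell everything they have. Total sales are $Q_2$.

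The retail price in period $i$ is $P(Q_i)$. We call demand *regular* if there is a finite market size $\bar Q$ such that:

- $P$ is Lipschitz and nonincreasing on $[0,\bar Q]$, positive on $[0,\bar Q)$, and zero beyond $\bar Q$;
- the revenue $R(Q)=QP(Q)$ is concave on $[0,\bar Q]$.

Linear demand, truncated at price zero, is regular. We allow $P(\bar Q)>0$, which means that the lowest consumer valuation is positive. Demand is regular throughout the paper. Derivatives are left derivatives unless stated otherwise. We write $\sigma=-P'$ and $R^*=\max R$.

An *equilibrium* is a pure-strategy subgame-perfect equilibrium in which period-2 strategies do not depend on period-1 sales, as in backward induction. After any $w_1$, the period-1 sales therefore form a Cournot equilibrium. The inventories form an equilibrium of the *inventory game*, in which retailer $j$'s payoff $u_j$ is her period-2 profit minus $cI_j$.

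Let $V$ be the manufacturer's period-2 profit, so that his total profit is
$$\Pi_n=w_1Q_1+w_1I+V.$$
Each retailer can secure $u_j\ge0$, and $\sum_ju_j=R(Q_2)-V-cI$. Hence, after any $w_1$,
$$w_1I+V\le R^*-hI. \tag{1}$$
Consumer surplus is $\sum_i\big(\int_0^{Q_i}P-R(Q_i)\big)$. Social welfare $SW_n$ is consumer surplus plus the profits of all firms.

### 2.1 The Second Period

The one-period wholesale price and manufacturer's profit associated with output $Q$ are
$$W_n(Q)=P(Q)-\frac{Q\sigma(Q)}n,\qquad m_n(Q)=QW_n(Q)=\Big(1-\frac1n\Big)R(Q)+\frac{QR'(Q)}n. \tag{2}$$
Let $M_n=\max m_n$.

Given inventories with $I<\bar Q$ and an output $Q\in(I,\bar Q]$, define $\lambda=\lambda(Q)$ by $\sum_j\max\{I_j,\lambda\}=Q$. This is the common sales level of the retailers who reorder. Put
$$\omega(Q)=P(Q)-\lambda(Q)\sigma(Q),\qquad F(Q)=\omega(Q)(Q-I).$$
Lemma 1 solves the second period for arbitrary, possibly unequal, inventories.

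**Lemma 1.** *Let $I<\bar Q$.*

*(a) The retailers' game has an equilibrium at every wholesale price $w\ge0$. If $w>0$, every equilibrium output $Q'$ is at most $\bar Q$. It satisfies $w\le\omega(Q')$ if $Q'>I$, and $Q'\ge Q$ whenever $w<\omega(Q)$.*

*(b) The manufacturer earns $V=\max\{0,\sup F\}$. If $V>0$, the possible equilibrium outputs are exactly the maximisers $Q$ of $F$. At such an output,*
$$u_j=(P(Q)-c)I_j+\sigma(Q)\,\lambda\,(\lambda-I_j)^+. \tag{3}$$

*(c) We have $F(Q)\ge W_n(Q)(Q-I)$, with equality if all $I_j\le Q/n$. If $n\ge2$ and $R'(Q)\ge0$, then $F(Q)\le m_n(Q)$.*

The proof is in Appendix A. If $I\ge\bar Q$, then $V=0$ and ordering nothing is an equilibrium.

With zero inventories, Lemma 1 also describes period-1 sales. In particular, if $w_1Q_1>0$ then
$$w_1Q_1\le m_n(Q_1)\le M_n. \tag{4}$$

### 2.2 The Inventory Game

Our examples use *plateau demands*. These are regular demands with
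$$P=1\text{ on }[0,1],\qquad \bar Q>1,\qquad R'>0,\qquad R^*<2.$$
Three facts about them will be used repeatedly.

- We have $F(Q)=Q-I$ for $Q\le1$, so $V\ge1-I$. The price $w_1=1$, followed by $Q_1=1$, gives the manufacturer at least $2$. Prices just below $1$ guarantee him nearly $2$. Thus $\Pi_n\ge2$ in every equilibrium.
- A price $w_1>1$ gives $Q_1=0$ and, by (1), a profit below $2$.
- An inventory above $2/h$ gives its holder a negative payoff.

Given outputs $1=z_0<\dots<z_L\le\bar Q$, put $v_\ell=W_n(z_\ell)$ and $r_\ell=\sigma(z_\ell)(z_\ell/n)^2$. We call the market *stepwise on* $[0,B]^n$ if, for every inventory vector in this box,
$$V=V(I)=\max_\ell v_\ell(z_\ell-I)>0,$$
the maximisers of $F$ are exactly the $z_\ell$ attaining this maximum, and the payoffs at such a *step* $\ell$ are
$$u_j=r_\ell+(v_\ell-c)I_j. \tag{5}$$

Lemma 2 supplies the equilibria needed in the examples. It is also proved in Appendix A.

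**Lemma 2.** *Consider a plateau demand.*

*(a) With one retailer, an equilibrium exists.*

*(b) If the market is stepwise on $[0,B]^n$, then for every $c$ the inventory game restricted to this box has a symmetric equilibrium, for a suitable selection of period-2 equilibria.*

## 3. Results and Findings

### 3.1 Comparison without Storage

Suppose first that storage is impossible, so that each period is a one-period game. The manufacturer earns $M_n$ per period. This is nondecreasing in $n$, because $m_n=R-Q^2\sigma/n$.

Suppose also that $R$ has a unique maximiser $Q^\circ$, as in all our examples. By (2), every maximiser of $m_n$ lies in $(0,Q^\circ]$, where $R$ is strictly increasing. For $k<n$,
$$nm_n=km_k+(n-k)R.$$
Hence every maximiser of $m_n$ is at least as large as every maximiser of $m_k$. Entry therefore weakly raises output, consumer surplus, channel profit and welfare. The losses to these parties found below are caused by storage.

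### 3.2 The Manufacturer's Profit

Proposition 1 limits the harm that entry can do when storage is allowed.

**Proposition 1.** *Let demand be regular, $h>0$ and $1\le k<n$. For any equilibrium with $k$ retailers and any equilibrium with $n$ retailers,*
$$\Pi_k\le\frac{2n-1}{2n-2}\,\Pi_n.$$
*If the valuation spread $H=P(0)/P(\bar Q)$ is finite, then also*
$$SW_k\le\frac n{n-1}(1+\ln H)\,SW_n.$$

*Proof.* Let $Q^*$ maximise $m_n$. Suppose the manufacturer facing $n$ retailers posts $w_1=w\in(0,W_n(Q^*))$. Lemma 1 gives $Q_1\ge Q^*$ and $V\ge w(Q^*-I)$, so he earns at least $2wQ^*$. Thus $\Pi_n\ge2M_n$.

Evaluating (2) at a maximiser of $R$ gives $R^*\le\frac n{n-1}M_n$. By (1) and (4),
$$\Pi_k\le M_k+R^*\le\Big(1+\frac n{n-1}\Big)M_n\le\frac{2n-1}{2n-2}\Pi_n.$$
Finally, $R^*\ge\bar QP(\bar Q)$ gives
$$SW_k\le2\int_0^{\bar Q}\min\{P(0),R^*/Q\}\,dQ\le2R^*(1+\ln H),$$
while $SW_n\ge\Pi_n\ge2R^*(n-1)/n$. ∎

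To approach the first bound with $k=1$, the manufacturer must collect almost all of the period-2 monopoly revenue from a single retailer, using only linear prices. He must also gain almost nothing from the inventories of $n$ retailers. Both can happen in the same market.

**Proposition 2.** *For every $n\ge2$ and $\delta>0$, there are a regular demand and a holding cost $h>0$ such that equilibria exist with one and with $n$ retailers, and all of them satisfy*
$$\Pi_n=2,\qquad \Pi_1\ge\Big(\frac{2n-1}{2n-2}-\delta\Big)\Pi_n.$$

The proof is in Appendix B. Beyond the plateau, the demand curve has a long tail along which revenue grows very slowly.

A single retailer buys according to marginal revenue, so the manufacturer earns almost nothing by serving the tail. He does so only if her inventory exceeds a threshold. We place the threshold so that reaching it costs her almost all of the period-2 revenue. Her inventory purchase then works like a franchise fee.

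Competing retailers also buy to take sales from one another. The tail is therefore already valuable to the manufacturer, and a small inventory is enough to move him there. He can no longer collect the fee.

### 3.3 Comparison of Downstream Monopoly vs. Duopoly

Proposition 3 shows that a duopoly can hurt all parties at once, and that the loss to society has no constant bound.

**Proposition 3.** *Let $\varepsilon>0$ be sufficiently small, $h=157\varepsilon$ and $\bar Q=\varepsilon^{-3}$. Define demand by $R(0)=0$ and*
$$R'(Q)=\begin{cases}1,&0<Q\le1,\\ 1-200\varepsilon,&1<Q\le1+75\varepsilon,\\ 120\varepsilon^4,&1+75\varepsilon<Q\le\bar Q.\end{cases}$$
*Equilibria exist with one and with two retailers, and all of them satisfy Table 1. In particular, as $\varepsilon\to0$,*
$$SW_1/SW_2=\big(\tfrac12+o(1)\big)\ln H\to\infty.$$

*Table 1. Monopoly vs. duopoly (profits are shown up to $O(\varepsilon^2)$)*

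| | Monopoly | | Duopoly |
|---|---|---|---|
| Manufacturer profit | $2+\varepsilon$ | > | $2$ |
| Total retailer profit | $37\varepsilon$ | > | at most $35.75\varepsilon$ |
| Supply chain profit | $2+38\varepsilon$ | > | at most $2+35.75\varepsilon$ |
| Consumer surplus | $3\ln(1/\varepsilon)+O(1)$ | > | $O(\varepsilon^2)$ |
| Social welfare | $3\ln(1/\varepsilon)+O(1)$ | > | $2+O(\varepsilon)$ |

The proof is in Appendix C. By Proposition 1, the order $\ln H$ cannot be exceeded.

In this market, inventory can trigger either a small price cut or a deep one that opens the whole market. A single retailer stocks enough for the deep cut if she receives a period-1 discount of $37\varepsilon$ per unit. The discount costs the manufacturer $74\varepsilon$ and her inventory gains him $75\varepsilon$, so he offers it.

Two retailers need a total inventory of about $1/2$ for the deep cut. Either one's share of about $1/4$ already triggers the small cut, so the other can free-ride. Preventing this would cost the manufacturer at least $25.5\varepsilon$ and gain him only $25\varepsilon$. He declines, and almost all consumers go unserved. This is more than a failure to coordinate, since no duopoly equilibrium opens the market.

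### 3.4 Concave Demand and Further Entry

The two preceding examples have long convex tails. Proposition 4 shows that the direction of the effect does not depend on them, and that it is not confined to the first entrant.

**Proposition 4.** *For every $N\ge2$, there are a holding cost $h>0$ and a regular demand, concave with three linear pieces on $[0,\bar Q]$, with the following properties.*

*(a) Equilibria exist for $n=1,\dots,N$, and the manufacturer's largest equilibrium profit is strictly decreasing in $n$ over this range.*

*(b) The manufacturer, the retailers in total, and consumers are strictly better off in every equilibrium with one retailer than in every equilibrium with $N$ retailers.*

The proof is in Appendix D. The differences in this example are small. Its purpose is to show that concavity of demand does not restore the linear-demand conclusion.

## 4. Conclusion

With strategic inventories, the benefits of downstream competition depend on the shape of demand. Over regular demands, a duopoly guarantees the manufacturer two thirds of his single-retailer profit, and no larger fraction. It guarantees consumers and society no positive fraction at all.

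These results concern pure-strategy equilibria. We prove existence for each example, but not for every regular demand. The examples have a flat segment and kinks, and the extreme losses for the manufacturer and for society occur on different curves. We leave open the exact constants for concave demand and for a starting point of $k\ge2$ retailers.

## Appendices

### A. Proofs of Lemmas 1 and 2

**Lemma 1(a).** A retailer who sells $s$ out of a total $Q\le\bar Q$ has marginal revenue
$$P-s\sigma=(1-s/Q)P+(s/Q)R'.$$
Both $P$ and $R'$ are nonincreasing, and $P\ge R'$. With her rivals' sales fixed, $s/Q$ is nondecreasing in $s$. Her revenue is therefore concave while $Q\le\bar Q$, as in Murphy et al. (1982). Pushing the total beyond $\bar Q$ is never better than ordering nothing, and is strictly worse if $w>0$.

The ratio $\lambda/Q$ is nondecreasing in $Q$, since $Q/\lambda=\sum_j\max\{I_j/\lambda,1\}$. The same argument then shows that $\omega$ is nonincreasing. It is also left-continuous.

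Set $\lambda(I)=\min_jI_j$, and consider an equilibrium with $w>0$ and output $Q'$. If $Q'>I$, some retailer who orders sells at least $\lambda(Q')$. She does not wish to sell less, so $w\le\omega(Q')$. Also, some retailer sells at most $\lambda(Q')$. She does not wish to sell more, so $w\ge\omega(Q'+)$ if $Q'<\bar Q$. The inequalities in (a) follow.

Conversely, suppose $Q'$ satisfies these two conditions for some $w\ge0$. By concavity, the sales $\max\{I_j,\lambda(Q')\}$ form an equilibrium. Such a $Q'$ always exists: take the largest $Q$ with $\omega(Q)\ge w$, or $I$ if there is none.

**Lemma 1(b).** By (a), no price earns more than $\max\{0,\sup F\}$. If $F(Q)>0$, prices just below $\omega(Q)$ guarantee nearly $F(Q)$. This gives the value of $V$.

The function $F$ is upper semicontinuous and tends to $0$ as $Q\downarrow I$, so a positive supremum is attained. Each maximiser $Q$ is supported by $w_2=\omega(Q)$, and by (a) no other outcome earns $V$.

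If $\sigma(Q)>0$, no retailer who orders at this price sells more than $\lambda$. Sales must then equal $\max\{I_j,\lambda\}$, which gives (3). If $\sigma(Q)=0$, then $w_2=P(Q)$, and (3) holds however the orders are divided.

**Lemma 1(c).** We have $(Q-I)/n\le\lambda\le Q/n$, and $\lambda=Q/n$ if all $I_j\le Q/n$. This proves the first claim. With $y=Q-I$, it also gives $F\le y(P-\sigma y/n)$. If $n\ge2$ and $P\ge Q\sigma$, the right side is nondecreasing in $y\in[0,Q]$. It is therefore at most $m_n(Q)$. ∎

**Lemma 2(a).** With one retailer, $V(I)=\max_{1\le Q\le\bar Q}R'(Q)(Q-I)$ is continuous on $[0,\bar Q]$. Since $R'$ is upper semicontinuous, the set $\Gamma$ of pairs $(I,Q)$ attaining this maximum is compact. The retailer's total profit
$$R(Q_1)-w_1Q_1+R(Q)-V(I)-(w_1+h)I$$
is continuous. After each $w_1$, any maximiser over $[0,\bar Q]\times\Gamma$ is a continuation equilibrium outcome.

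The set of all such outcomes with $w_1\in[0,1]$ is compact. Select one that is best for the manufacturer, and select any maximiser after every other price. He earns at least $2$, so prices above $1$ are not profitable deviations.

**Lemma 2(b).** We use the monotonicity argument of McManus (1964) and Roberts and Sonnenschein (1976). Order lexicographically the pairs $(I,\ell)$ such that step $\ell$ is optimal at $I\in[0,nB]$. Along this order, $v_\ell$ is nonincreasing.

For rivals' total inventory $X\in[0,(n-1)B]$, let $(I(X),\ell(X))$ be the largest pair maximising
$$r_\ell+(v_\ell-c)(I-X)\quad\text{subject to}\quad X\le I\le X+B.$$
It exists by compactness. The advantage of a larger pair over a smaller one is nondecreasing in $X$, and both ends of the constraint increase with $X$. Hence $I(X)$ is nondecreasing.

A nondecreasing map of a compact interval into itself has a fixed point (Tarski, 1955). So $X=\frac{n-1}nI(X)$ for some $X$. Let each retailer hold $I(X)/n$, and select step $\ell(X)$ at this profile. No deviation within the box is profitable, however other ties are broken. ∎

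### B. Proof of Proposition 2

Choose $T$, $h$ and $\rho$ with
$$1<T<(1+h)T<\rho<\frac n{n-1}.$$
Note that $h<1$. For small $K>0$, set $R(0)=0$ and
$$R'(Q)=\begin{cases}1,&0<Q\le1,\\ K,&1<Q\le T+1,\\ K/(Q-T),&T+1<Q\le\bar Q,\end{cases}$$
where $\bar Q$ is determined by $R(\bar Q)=\rho$. This is a plateau demand, and $\bar Q\to\infty$ as $K\to0$.

**Case (1): one retailer.** An equilibrium exists by Lemma 2(a). Consider any $w_1\in(1-h,1)$, so that $1<c<1+h$ and $Q_1\ge1$. On the tail,
$$F(Q)=K\,\frac{Q-I}{Q-T}.$$

If $I<T$, this is strictly decreasing, so $Q_2\le T+1$. Since $V\ge1-I$, the retailer's inventory payoff is at most
$$(1+KT)-(1-I)-cI\le KT.$$
If $I$ is just above $T$, then $F$ is strictly increasing and $Q_2=\bar Q$. As $I\downarrow T$, her payoff tends to $\rho-K-cT$.

Take $K$ so small that $\rho-K-(1+h)T>KT$. She then chooses $I\ge T$, and the manufacturer earns at least $w_1(1+T)$. Letting $w_1\uparrow1$ gives $\Pi_1\ge1+T$ in every equilibrium.

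**Case (2): $n$ retailers.** Put $B=2/h$, so that $nB>4>2T$. Consider inventories in $[0,B]^n$.

For $Q>nB$, Lemma 1(c) gives $F(Q)=m_n(Q)(1-I/Q)$. This is strictly increasing, because
$$m_n'(Q)=\frac K{n(Q-T)}\Big(n-1-\frac T{Q-T}\Big)>0.$$
As $K\to0$, $F(\bar Q)\to(1-1/n)\rho$ uniformly on the box. This limit lies strictly between $1-1/n$ and $1$. For $1<Q\le nB$,
$$F(Q)\le m_n(Q)\le1-\frac1n+KnB.$$
For small $K$, the market is therefore stepwise with $z_0=1$ and $z_1=\bar Q$. Moreover, $M_n=1$ and $v_1<h$.

Suppose an inventory equilibrium had $V>1-I$. Then $I>0$ and step 1 is uniquely optimal. Since $c>v_1$, a holder would gain from a small reduction, which is a contradiction. Hence $V=1-I$.

Every $w_1\le1$ thus earns at most $1+w_1I+1-I\le2$, and every equilibrium has $\Pi_n=2$. Lemma 2(b) gives a continuation equilibrium after every price, since inventories above $B$ are unprofitable. Choosing $w_1=Q_1=1$ completes an equilibrium.

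The ratio $\Pi_1/\Pi_n$ is at least $(1+T)/2$. Letting $T\uparrow n/(n-1)$ proves the proposition. ∎

### C. Proof of Proposition 3

Put $z_1=1+75\varepsilon$, $z_2=\bar Q$ and $B=2/h$. We write $\simeq$ for equality up to $O(\varepsilon^2)$. The demand is a plateau demand with
$$R(z_1)\simeq1+75\varepsilon,\qquad P(z_1)\simeq1,\qquad R^*\simeq1+195\varepsilon.$$
Only prices $w_1=1-t\varepsilon$ with $t\ge0$ can be optimal. For these, $c=1+(157-t)\varepsilon$.

We use the following observation here and in Appendix D. Suppose a stepwise market moves from step 0 to step 1 at total inventory $T_1$, and from step 1 to step 2 at $T_2$, where $0<T_1<T_2$.

> **(S)** If $c>1$, an inventory equilibrium in the box has either $I=0$, or $I=T_\ell$ with step $\ell$ selected, for some $\ell\in\{1,2\}$.

Otherwise a holder could reduce her inventory slightly without changing the step, and would gain by (5).

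**Case (1): one retailer.** An equilibrium exists by Lemma 2(a). The function $F=R'(Q)(Q-I)$ increases on each piece. The market is therefore stepwise on $[0,B]$, with
$$T_1=\tfrac58+75\varepsilon,\qquad T_2\simeq1-45\varepsilon,\qquad V(T_2)\simeq120\varepsilon.$$

Suppose $t\ge157$. By (4),
$$w_1Q_1\le\max\{w_1,m_1(z_1),m_1(z_2)\}\le1-125\varepsilon.$$
If $Q_2\le z_1$, then $w_1I+V\le z_1$. If $Q_2=z_2$, then (1) gives $w_1I+V\le R^*-hT_2\simeq1+38\varepsilon$. In both cases the manufacturer earns less than $2$.

Suppose $0\le t<157$. Then $Q_1\le1$, with equality if $t>0$. By (S), the candidate inventories are $0$, $T_1$ and $T_2$. Their payoffs $R(Q_2)-V-cI$ are
$$U_0=0,\qquad U_1\simeq\tfrac58(t-37)\varepsilon,\qquad U_2\simeq(t-37)\varepsilon.$$
The retailer can approach $U_2$ by slightly exceeding $T_2$, however ties are broken.

If $I\le T_1$, the manufacturer earns at most $2$. If $I=T_2$, then $U_2\ge0$ requires $t\ge37-O(\varepsilon)$, and he earns
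$$w_1(1+T_2)+V(T_2)\simeq2+(75-2t)\varepsilon.$$
The choice $t=37+C\varepsilon$, for a large enough constant $C$, makes $U_2>\max\{U_0,U_1\}$ and so forces $I=T_2$.

Every equilibrium therefore has $t=37+O(\varepsilon)$, $Q_2=\bar Q$ and $\Pi_1\simeq2+\varepsilon$. The retailer earns $t\varepsilon+U_2\simeq37\varepsilon$. Since $P(Q)=(1+O(\varepsilon))/Q$ on $[1,\bar Q]$, consumer surplus and welfare both equal $3\ln(1/\varepsilon)+O(1)$.

**Case (2): two retailers.** We first check that the market is stepwise on $[0,B]^2$. We use Lemma 1(c) and the fact that $m_2$ increases on each piece.

- For $Q>2B$, $F=m_2(Q)(1-I/Q)$ is increasing, and $F(z_2)\simeq\frac12+157.5\varepsilon$.
- For $z_1<Q\le2B$, we have $F\le m_2(Q)\simeq\frac12+37.5\varepsilon$, which is below $F(z_2)$.
- For $1<Q\le z_1$ and $I\le\frac12$, both inventories are at most $Q/2$. So $F=m_2(Q)(1-I/Q)$, which is increasing.
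- For $1<Q\le z_1$ and $I>\frac12$, both $F(Q)$ and $v_1(z_1-I)$ are below $\frac12+75\varepsilon$, and hence below $F(z_2)$.

The steps and thresholds are
$$v_1\simeq1-100\varepsilon,\qquad r_1\simeq50\varepsilon,\qquad v_2=O(\varepsilon^3),\qquad r_2\simeq\tfrac14+18.75\varepsilon,$$
$$T_1=\tfrac14+O(\varepsilon),\qquad T_2\simeq\tfrac12-132.5\varepsilon,\qquad T_2+V(T_2)\simeq1+25\varepsilon.$$
Since $c>v_2$, every inventory equilibrium has $I\le T_2$. The function $I+V(I)$ is nondecreasing, so $w_1I+V\le1+25\varepsilon+O(\varepsilon^2)$.

Suppose $t\ge157$. Then $w_1Q_1\le\max\{w_1z_1,m_2(z_2)\}\le1-82\varepsilon$, and the manufacturer earns less than $2$.

Suppose $0\le t<157$, so that (S) applies. By (4),
$$w_1Q_1\le\max\{w_1,m_2(z_1)\},\qquad m_2(z_1)\simeq1-25\varepsilon. \tag{6}$$

Consider first an inventory equilibrium with $I=T_2$. The condition $u_j\ge0$ gives $I_j\le\frac14+O(\varepsilon)$ for both retailers. Hence both hold $\frac14+O(\varepsilon)$.

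Either retailer can deviate to an inventory of size $O(\varepsilon)$ that puts the total strictly between $T_1$ and $T_2$. Since $v_1-c=O(\varepsilon)$, she then earns $50\varepsilon+O(\varepsilon^2)$. On the other hand,
$$u_1+u_2=2r_2+(v_2-c)T_2\simeq(91.5+t/2)\varepsilon.$$
Equilibrium therefore requires $t\ge17-O(\varepsilon)$. By (6), the manufacturer earns at most
$$(1-17\varepsilon)+(1+25\varepsilon-8.5\varepsilon)+O(\varepsilon^2)=2-\tfrac12\varepsilon+O(\varepsilon^2)<2.$$

In the remaining cases, $I\in\{0,T_1\}$ and $V=1-I$. By (6), he earns at most $2$, with equality only if $w_1=Q_1=1$.

Thus no price earns more than $2$, and an equilibrium exists as in Appendix B. Every equilibrium has $w_1=Q_1=1$, $\Pi_2=2$ and $I\in\{0,T_1\}$. The retailers' total profit is either $0$ or
$$R(z_1)-1-hT_1\simeq35.75\varepsilon.$$
Output is at most $z_1$ and the price is at least $P(z_1)\simeq1$, so consumer surplus is $O(\varepsilon^2)$. This establishes Table 1. Finally, $\ln H=\ln(\bar Q/R^*)=3\ln(1/\varepsilon)+o(1)$. ∎

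### D. Proof of Proposition 4

Fix $N$, and put $\xi=1/(2N-1)$ and $x=2+\xi$. For small $\varepsilon>0$, let
$$z_1=1+x\varepsilon,\qquad z_2=\bar Q=z_1+3\varepsilon,\qquad h=\Big(\frac{4x}5+\frac1{10}\Big)\varepsilon.$$
Let $P$ equal $1$ on $[0,1]$, and continue with slope $-\frac15$ on $[1,z_1]$ and slope $-\frac12$ on $[z_1,z_2]$. This is a plateau demand that is concave on $[0,\bar Q]$. It satisfies
$$R(z_1)\simeq1+\tfrac45x\varepsilon,\qquad R^*-R(z_1)\simeq\tfrac32\varepsilon,\qquad 1.9\varepsilon<1-P(z_2)<2\varepsilon.$$
Throughout, $1\le n\le N$, and implied constants may depend on $N$.

**Step 1: the second period.** Let $d=1-I$. If $d\ge\sqrt{30n\varepsilon}$, then for $Q>1$ the bound $\lambda\ge d/n$ gives
$$F(Q)\le\Big(1-\frac d{5n}\Big)(d+6\varepsilon)<d=F(1).$$
In that case $Q_2=1$.

Otherwise $Q-I=O(\sqrt\varepsilon)$. We have $\lambda'\le1$ and $\omega\ge R'\ge\frac12-O(\varepsilon)$. Within each piece, therefore,
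$$F'=\omega-\sigma(1+\lambda')(Q-I)>0.$$
So for every $I<\bar Q$, the maximisers of $F$ lie in $\{1,z_1,z_2\}$.

By Lemma 1, the market is stepwise on $[0,B]^n$ with $B=z_1/n$. The step prices are $v_1=1-\frac1{5n}+O(\varepsilon)$ and $v_2=1-\frac1{2n}+O(\varepsilon)$. The thresholds satisfy
$$z_1-T_1=\frac{x\varepsilon}{1-v_1}\simeq5nx\varepsilon,\qquad z_1-T_2=\frac{3\varepsilon v_2}{v_1-v_2}\simeq(10n-5)\varepsilon.$$
Writing $D=T_2-T_1$ and $g_n=\xi+1/n$, we obtain
$$D\simeq5(1+n\xi)\varepsilon,\qquad T_2+V(T_2)=1+(1-v_1)D\simeq1+g_n\varepsilon. \tag{7}$$

Outside the box we have the bound
$$I_j>B\quad\Longrightarrow\quad u_j\le(1-c)I_j. \tag{8}$$
This is immediate if $I\ge\bar Q$. If $Q_2\le z_1$, the last term of (3) vanishes. If $Q_2=z_2$, that term is at most
$$\frac12\cdot\frac{z_2}n\cdot\frac{3\varepsilon}n\le1.9\varepsilon B\le(1-P(z_2))I_j.$$

**Step 2: prices with $c\le1$.** By (4), every $w_1$ satisfies
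$$w_1Q_1\le\max\Big\{w_1,\;1-\frac1{5n}+O(\varepsilon)\Big\}. \tag{9}$$
If $c\le1$, this is at most $1-h$. If $Q_2=1$, the manufacturer then earns at most $2-h$. Otherwise $I\ge1-O(\sqrt\varepsilon)$ by Step 1, and (1) bounds his profit by
$$1-h+R^*-hI\le2+\Big(\frac{13}{10}-\frac{4x}5\Big)\varepsilon+o(\varepsilon)<2.$$

**Step 3: prices with $1<c\le1+h$.** By (8), inventory equilibria lie in the box, so (S) applies.

If $I\in\{0,T_1\}$, then by (9) the manufacturer earns at most $2$, with equality only if $w_1=Q_1=1$. At that price $I=T_1$ is impossible, because the retailers' total payoff would be $R(z_1)-1-hT_1\simeq-\varepsilon/10$.

If $I=T_2$, he earns at most
$$1+T_2+V(T_2)\simeq2+g_n\varepsilon, \tag{10}$$
with equality exactly when $w_1=Q_1=1$. The retailers' total inventory payoff is at least $(\frac75-g_n)\varepsilon-O(\varepsilon^2)$. This is positive, since $g_n\le\frac43$.

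When $I=T_2$, each retailer holds at least $T_2-(n-1)B>D$. She can thus reduce her inventory by just under $D$ and obtain step 1. By (5) and (7), the limiting gains from these $n$ separate deviations add up to
$$n(c-v_1)D-\big(R^*-R(z_1)\big)\simeq\big(n\xi-\tfrac12\big)\varepsilon. \tag{11}$$

- **For $n=N$,** (11) is positive, so $I=T_2$ is impossible. Every equilibrium has $w_1=Q_1=1$ and $I=0$. Hence $\Pi_N=2$, while the retailers and consumers receive nothing.
- **For $n<N$,** (11) is negative. At the symmetric profile with total $T_2$, no deviation into step 1 is then profitable. Deviations into step 0 or outside the box give at most zero, and increases within step 2 lose money. This profile is therefore an inventory equilibrium, and (10) is attained at $w_1=1$.
- **For $n=1$,** these strict comparisons force $I=T_2$ for every $c\in(1,1+h]$. Letting $w_1\uparrow1$ shows that every equilibrium attains (10). The retailer's profit is positive. Consumer surplus is also positive, because $P(z_2)<1$.

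**Step 4: existence.** Lemma 2(a) covers $n=1$. For $n\ge2$, we give an inventory equilibrium for every $c>0$.

*Suppose $c\ge1$.* By (8), the equilibrium of Lemma 2(b) remains an equilibrium without the restriction to the box.

*Suppose $1-\varepsilon^{1/4}\le c<1$.* Take the symmetric equilibrium of Lemma 2(b). Its total lies in $[T_1,T_2]$, since a retailer would add inventory below $T_1$ and reduce it above $T_2$. An arbitrarily small change makes step 1 uniquely optimal, so each retailer earns at least
$$r_1+(v_1-c)\frac In=\frac{R(z_1)-V(I)-I}n+(1-c)\frac In\ge\frac\varepsilon n+(1-c)\frac In.$$
The inequality uses (7) and $\frac45x-g_n>1$.

A deviation to $y>B$ loses money if it takes the total beyond $\bar Q$. Otherwise $y=I/n+O(\varepsilon)$, and (8) bounds its payoff by $(1-c)I/n+O(\varepsilon^{5/4})$. No such deviation is profitable.

*Suppose $c<1-\varepsilon^{1/4}$.* Let retailer 1 hold $\bar Q$ and the others hold nothing, with no period-2 orders. Any additional inventory makes the price zero and is unprofitable. Retailer 1 earns
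$$(P(z_2)-c)z_2>1-c-2\varepsilon>0.$$

If she deviates to $y<\bar Q$, Step 1 shows that either $Q_2=1$ or $y>z_2/n\ge\lambda$. By (3), she earns $(P(Q_2)-c)y$. If $y\le1-2\varepsilon^{3/4}$, this is at most $1-c-2\varepsilon$. Otherwise $\lambda\le Q-y=O(\varepsilon^{3/4})$, so $F(Q)=Q-y+O(\varepsilon^{3/2})$. Then $Q_2=z_2$, and she again earns less.

Select these continuations after every $w_1\ne1$. After $w_1=1$, select $Q_1=1$ together with the symmetric profile of total $T_2$ if $n<N$, or any inventory equilibrium if $n=N$. By Steps 2 and 3, $w_1=1$ is optimal, so this is an equilibrium.

The manufacturer's largest equilibrium profit is thus $2+(\xi+1/n)\varepsilon+O(\varepsilon^2)$ for $n<N$, and $2$ for $n=N$. This proves (a), and Step 3 proves (b). ∎

## References

Anand, K., Anupindi, R. and Bassok, Y. (2008). Strategic inventories in vertical contracts. *Management Science*, 54(10), 1792–1804.

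Berbeglia, G., Rayaprolu, G. and Vetta, A. (2015). Pricing policies for selling indivisible storable goods to strategic consumers. arXiv:1509.07330.

Desai, P. S., Koenigsberg, O. and Purohit, D. (2010). Forward buying by retailers. *Journal of Marketing Research*, 47(1), 90–102.

Hu, X., Jang, J., Hamoud, N. and Bajgiran, A. (2021). Strategic inventories in a supply chain with downstream Cournot duopoly. arXiv:2109.06995.

Leonardos, S. and Melolidakis, C. (2016). Endogenizing the cost parameter in Cournot oligopoly. arXiv:1601.07365.

Li, X., Li, Y. and Chen, Y.-J. (2022). Strategic inventories under supply chain competition. *Manufacturing & Service Operations Management*. doi:10.1287/msom.2020.0954.

McManus, M. (1964). Equilibrium, numbers and size in Cournot oligopoly. *Yorkshire Bulletin of Economic and Social Research*, 16, 68–75.

Murphy, F. H., Sherali, H. D. and Soyster, A. L. (1982). A mathematical programming approach for determining oligopolistic market equilibrium. *Mathematical Programming*, 24, 92–106.

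Roberts, J. and Sonnenschein, H. (1976). On the existence of Cournot equilibrium without concave profit functions. *Journal of Economic Theory*, 13, 112–117.

Tarski, A. (1955). A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics*, 5, 285–309.

Tyagi, R. K. (1999). On the effects of downstream entry. *Management Science*, 45(1), 59–73.

Viswanathan (2016), as described in Section 1.2 of Hu et al. (2021).
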